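# CONVERGENCE OF AN EIGHTH ORDER METHOD FOR HOLOMORPHIC EQUATIONS IN LOW DIMENSION UNDER AN INVERTIBILITY HYPOTHESIS ONLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eighth order method studied by Jaiswal and by Argyros, George and Erappa inverts the operator $F'(x)-3F'(z)$. We ask what follows if this operator is merely invertible for all $x,z$ in a ball about a solution, with no bound on any derivative or inverse. For a holomorphic equation in one unknown, the solution is unique in the disc, and the method converges from the concentric disc of half the radius. For a holomorphic system in two unknowns, the solution is unique in the ball of one thousandth of the radius, and every run that stays in this ball converges. We determine all real and complex Banach spaces in which such conclusions hold with a radius independent of $F$. Finally, an entire map of $\mathbb C^d$, $d\le3$, satisfies the hypothesis everywhere exactly when its derivative is unit triangular in suitable linear coordinates. The method then finds the solution in one iteration from every initial point.

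*Mathematics Subject Classification.* Primary 65H10, 65J15; Secondary 30C55, 32H02, 14R15.

*Key words and phrases.* Jarratt-type method, breakdown, ball convergence, uniqueness, Jacobian conjecture.

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, both real or both complex, and let $D\subseteq X$ be open and convex. We consider the equation

$$F(x)=0, \tag{1.1}$$

where $F:D\to Y$ is continuously Fréchet differentiable. In the complex case this means that $F$ is holomorphic. A solution $x^*$ can be approximated by the method given for $x_0\in D$ and $n=0,1,2,\dots$ by

$$\begin{aligned}
r_n&=x_n-F'(x_n)^{-1}F(x_n),\\
y_n&=\tfrac12(r_n+x_n),\qquad z_n=\tfrac13(4y_n-x_n),\\
u_n&=y_n+(F'(x_n)-3F'(z_n))^{-1}F(x_n),\\
v_n&=u_n+2(F'(x_n)-3F'(z_n))^{-1}F(u_n),\\
x_{n+1}&=v_n+2(F'(x_n)-3F'(z_n))^{-1}F(v_n).
\end{aligned} \tag{1.2}$$

This eighth order extension of Jarratt's method [12] goes back to Cordero, Torregrosa and Vassileva [7]. Jaiswal [11] analyzed it for Lipschitz continuous $F'''$. Argyros, George and Erappa [3] used only majorants for $F'$; see also [2]. (The displayed method in [3] has misprints in $y_n$ and $u_n$. The proofs there use the form above.)

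The theorem of [3] has three conclusions on balls about $x^*$: the operators in (1.2) are invertible, the iterates converge, and $x^*$ is unique. We ask whether the first conclusion already implies the other two. Accordingly, our only hypothesis is

$$F'(x)-3F'(z)\ \text{ is invertible for all } x,z\in D. \tag{1.3}$$

Taking $z=x$ shows that $F'(x)$ is then invertible. Condition (1.3) says exactly that method (1.2), applied to any equation $F(x)=b$, meets no singular operator while its points stay in $D$. Indeed, $x_0=x$ and $b=F(x)+\frac32F'(x)(z-x)$ give $z_0=z$.

For Newton's method the answer is negative. For example, the derivative of $e^{\lambda x}-1$ never vanishes, while the zeros $2\pi ik/\lambda$ are arbitrarily close together. For polynomial maps of $\mathbb C^d$, the corresponding uniqueness question is the Jacobian conjecture. It is false for $d\ge3$, by the example announced by Alpöge in 2026 (see [8]).

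For method (1.2) the answer depends on the space. Suppose that (1.3) holds on a ball about $x^*$. The table shows which conclusions hold on a fraction of the ball that is independent of $F$ (Theorem 2.6).

| $X$ | $x^*$ is unique | runs staying there converge | every run starting there is defined and converges |
|---|---|---|---|
| $\mathbb C$ | yes | yes | yes |
| $\mathbb C^2$, any norm | yes | yes | no |
| $\mathbb R$ | yes | no | no |
| any other $X\ne\{0\}$ | no | no | no |

Although the local statements fail in $\mathbb C^3$, a global one holds. If (1.3) holds on all of $\mathbb C^3$, then $F$ is bijective and method (1.2) solves (1.1) in one iteration (Theorem 3.1).

The closest earlier results known to us concern polynomial maps. Guo, de Bondt, Du and Sun [9], extending work of Yagzhev [15], proved that a polynomial map of $\mathbb C^d$ of degree $k$ is invertible if all sums of $k-1$ values of its derivative are invertible, or if all sums of $d$ values are. Their Corollary 2.3 allows weights, and covers (1.3) for $k\le3$. Theorem 3.1 uses two values in dimension three, applies to all entire maps, and determines these maps.

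In one variable, (1.3) resembles Gel'fer's condition $g(x)\ne-g(z)$, which Yamashita [16] applied to univalence, and we use the subordination technique of that theory. John's univalence criterion (see [14]) bounds the modulus of $F'(x)/F'(z)$, whereas (1.3) only excludes the value $3$.

The local results are proved in Section 2 and the global result in Section 3. Section 4 contains the examples, including those needed for the negative entries of the table.

## 2. Local convergence

Write $U(a,R)$ for the open ball with center $a$ and radius $R$. Define the parameter $\gamma$ and the function $q_0$ on $[0,1)$ by

$$\gamma=\frac{\ln3}{\pi}<0.35,\qquad q_0(t)=\Big(\frac{1+t}{1-t}\Big)^{\gamma}-1.$$

Then

$$q_0(1/4)<0.2,\qquad q_0(1/2)<0.47,\qquad q_0(4/5)<1.16. \tag{2.1}$$

For one iteration $x\mapsto x_+$ we omit the index and put

$$A=\tfrac12(3F'(z)-F'(x)),\qquad T(w)=w-A^{-1}F(w).$$

Method (1.2) becomes

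$$z=\tfrac13(x+2r),\qquad u=\tfrac12(r+T(x)),\qquad v=T(u),\qquad x_+=T(v). \tag{2.2}$$

A run of the method *lies in* a set if all the points $x_n,z_n,u_n,v_n$ do. Neither (1.2) nor (1.3) changes when $F$ is multiplied on the left by an invertible operator.

We shall use two classical theorems.

* **Hopf** [10]. If a compact connected plane set has no horizontal chord of length $a$ and none of length $b$, then it has none of length $a+b$.
* **Becker** [4]. If $f$ is holomorphic on the unit disc, $f'\ne0$, and $(1-|x|^2)|f''(x)/f'(x)|\le1$ throughout, then $f$ is injective.

**Theorem 2.1.** *Let $F$ be holomorphic on $D=U(x^*,R)\subset\mathbb C$, with $F(x^*)=0$, and suppose that (1.3) holds. Then*

$$\Big|\frac{F''(x)}{F'(x)}\Big|\le\frac{2\gamma R}{R^2-|x-x^*|^2}\qquad(x\in D), \tag{2.3}$$

*and the constant $2\gamma$ is best possible. The function $F$ is injective on $D$. For every $x_0\in U(x^*,R/2)$, method (1.2) is well defined, its run lies in $U(x^*,R/2)$, and*

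$$|x_{n+1}-x^*|\le\frac{64}{R^7}|x_n-x^*|^8\le\frac12|x_n-x^*|. \tag{2.4}$$

*Proof.* We may assume that $x^*=0$, $R=1$, $F'(0)=1$, and that $F'$ is not constant. Put $h=\log F'$, with $h(0)=0$, and $L=\ln3$.

Fix $0<\tau<1$ and let $C=h(\bar U(0,\tau))$. By (1.3), $C$ has no horizontal chord of length $L$. Hopf's theorem gives $C\cap(C+kL)=\emptyset$ for all integers $k\ge1$.

Let $\hat C$ be the union of $C$ and the bounded components of its complement. The connected set $C+kL$ has a point to the right of $C$, so it misses $\hat C$. The connected set $\hat C$ has a point to the left of $C+kL$, so it misses $\hat C+kL$.

The component of the interior of $\hat C$ containing $h(U(0,\tau))$ is simply connected. Let $g$ map the unit disc conformally onto it, with $g(0)=0$. Then $\exp(2\pi ig/L)$ is injective, omits $0$, and equals $1$ at the origin. The Schwarz lemma and Koebe's one-quarter theorem give

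$$\tau|h'(0)|\le|g'(0)|\le2L/\pi=2\gamma.$$

Letting $\tau\to1$, and composing $h$ with automorphisms of the disc, we obtain (2.3). Example 4.1 shows that it is sharp. Since $2\gamma<1$, Becker's theorem shows that $F$ is injective.

Next, let $G=F'-1=\sum_{k\ge1}g_kx^k$. Integration of (2.3) gives $|G(x)|\le q_0(|x|)$. By (2.1) and the Schwarz lemma,

$$|F(w)-w|\le0.235|w|\qquad(|w|\le1/2). \tag{2.5}$$

Let $|x|\le1/2$ and $0\le\theta\le1$. From (2.3),

$$|h(\theta x)-h(x)|\le0.7\big(\operatorname{artanh}\tfrac12-\operatorname{artanh}\tfrac\theta2\big)\le0.35(\ln3-\theta).$$

Since $r=x\int_0^1(1-e^{h(\theta x)-h(x)})\,d\theta$, it follows that

$$|r|\le\Big(3^{0.35}\,\frac{1-e^{-0.35}}{0.35}-1\Big)|x|\le\frac{|x|}4,\qquad |z|\le\frac{|x|}2. \tag{2.6}$$

We write

$$A-1=\tfrac32\big(G(z)-G(x/3)\big)-\tfrac12\sum_{k\ge2}(1-3^{1-k})g_kx^k. \tag{2.7}$$

On $\bar U(0,1/4)$ we have $|F''|\le0.7\cdot\frac{16}{15}\cdot1.2<0.9$. The first term of (2.7) is therefore at most $0.9|r|\le0.1125$ in modulus. Parseval's identity gives $\sum|g_k|^2(4/5)^{2k}\le1.16^2$. By the Cauchy–Schwarz inequality, the second term is at most

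$$0.58\Big(\tfrac49(\tfrac58)^4+\sum_{k\ge3}(\tfrac58)^{2k}\Big)^{1/2}<0.2375.$$

Hence $|A-1|\le0.35$, and (2.5) gives

$$|T(w)|\le\frac{0.35+0.235}{0.65}|w|=0.9|w|\qquad(|w|\le1/2).$$

By (2.2) and (2.6), $|u|\le0.575|x|$, $|v|\le0.9|u|$ and $|x_+|\le0.81|u|\le|x|/2$.

Thus $x\mapsto x_+$ is holomorphic on $U(0,1/2)$ and bounded there by $1/4$. We have $u=O(x^4)$ by [12], and $A-1=O(x^2)$ by (2.7). Therefore $v=O(x^6)$ and $x_+=O(x^8)$. The Schwarz lemma gives $|x_+|\le\frac14(2|x|)^8$, which is (2.4). □

Two unknowns require a different argument. It rests on the fact that $\det(F'(x)-3F'(z))$ is a zero-free kernel of finite rank. The normalization in the next proof is that of Brody's lemma [6].

**Lemma 2.2.** *Let $K(t,s)=\sum_{i=1}^6a_i(t)b_i(s)$, with $a_i,b_i$ holomorphic on the unit disc. If $K$ has no zeros on the bidisc, then $\psi=\partial_t\partial_s\log K$ satisfies*

$$(1-|t|^2)(1-|s|^2)|\psi(t,s)|\le256. \tag{2.8}$$

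*Proof.* It suffices to treat $K(\tau t,\tau s)$ for $\tau<1$. We may therefore assume that the left side of (2.8) attains a maximum $\mu$. Suppose that $\mu>256$. After a disc automorphism in each variable, we have $\psi(0,0)=\mu$.

Maximality forces both first derivatives of $\psi$ to vanish at the origin. For $|t|,|s|\le1/\sqrt2$ we have $|\psi/\mu-1|\le5$, and the Schwarz lemma improves this to

$$|\psi/\mu-1|\le10\max(|t|,|s|)^2.$$

Dividing $K$ by $K(t,0)K(0,s)/K(0,0)$ preserves its form and gives

$$K=e^{\mu ts+H},\qquad H(t,s)=\int_0^t\!\!\int_0^s(\psi-\mu).$$

For $|t|=|s|=\sigma:=\sqrt{3/\mu}$, we get $|H|\le5\mu\sigma^4<45/256$. Hence $|e^H-1|<1/5$ at these points.

Let $\omega=e^{2\pi i/7}$. The matrix $(K(\sigma\omega^j,\sigma\omega^{-k}))_{j,k=0}^6$ has rank at most six. The circulant matrix $(\exp(3\omega^{j-k}))$ is normal, and its eigenvalues are

$$7\sum_{n\equiv l\ (\mathrm{mod}\ 7)}\frac{3^n}{n!}\ge7\cdot\frac{3^l}{l!}\ge7\qquad(l=0,\dots,6).$$

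The difference of the two matrices has absolute row and column sums at most

$$\frac15\sum_{j=0}^6e^{3\cos(2\pi j/7)}<\frac{34.3}5<7.$$

Its spectral norm is thus less than $7$. So the first matrix is invertible, a contradiction. □

The next lemma is an elementary instance of the principle that small invariants give a small representative in an orbit [13].

**Lemma 2.3.** *Let $\varepsilon>0$, and let $\mathcal P$ be a bounded set of complex $2\times2$ matrices of trace zero with $|\frac12\operatorname{tr}PQ|\le\varepsilon^2$ for all $P,Q\in\mathcal P$. Then some norm on $\mathbb C^2$ gives every $P\in\mathcal P$ operator norm at most $4\varepsilon$.*

*Proof.* We may replace $\mathcal P$ by its closed absolutely convex hull. Put $m^2=\max_{\mathcal P}|\frac12\operatorname{tr}P^2|$, with $0\le m\le\varepsilon$.

If $m=0$, the span of $\mathcal P$ consists of nilpotent matrices and has dimension at most one. A change of basis then makes $\mathcal P$ as small as we wish.

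If $m>0$, choose a basis in which $P_0=\operatorname{diag}(m,-m)$ belongs to $\mathcal P$. Write

$$P=\begin{pmatrix}\alpha&\beta\\ \beta'&-\alpha\end{pmatrix}.$$

Maximality of $P_0$ along the segments from $P_0$ to $\zeta P$, $|\zeta|=1$, gives $|\alpha|\le m$. Since $|\alpha^2+\beta\beta'|\le m^2$, we get $|\beta\beta'|\le2m^2$.

Let $P_1$ maximize $|\beta|$ and let $P_2$ maximize $|\beta'|$. The last bound, applied to $(P_1+\zeta P_2)/2$, gives

$$|(\beta_1+\zeta\beta_2)(\beta_1'+\zeta\beta_2')|\le8m^2\qquad(|\zeta|=1).$$

Jensen's formula yields $|\beta_1\beta_2'|\le8m^2$. After a diagonal change of basis, $|\beta|,|\beta'|\le3m$ throughout $\mathcal P$. The maximum norm in this basis has the required property. □

We also need some identities valid for square matrices of any size. Let $B(t)$ be holomorphic on a disc about $0$, with $B(t)-3B(s)$ always invertible. Define

$$C(t,s)=\tfrac12(3B(s)-B(t)),\qquad \varphi=\log\det C,\qquad j(t)=\varphi(t,t),\qquad \Gamma=B^{-1}B'.$$

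Then $\psi=\partial_t\partial_s\varphi=\frac34\operatorname{tr}(C^{-1}B'(s)C^{-1}B'(t))$. On the diagonal $s=t$, differentiation gives

$$j'=\operatorname{tr}\Gamma,\qquad \psi=\tfrac34\operatorname{tr}\Gamma^2,\qquad(\partial_t-\partial_s)\psi=3\operatorname{tr}\Gamma^3. \tag{2.9}$$

In the last formula the terms containing $B''$ cancel. Since $\partial_s\varphi=\frac32j'$ on the diagonal, we also have

$$\varphi(0,s)=\tfrac32j(s)-\tfrac12j(0)+\Phi(s),\qquad \Phi(s)=-\int_0^s\!\!\int_0^\eta\psi(\tau,\eta)\,d\tau\,d\eta. \tag{2.10}$$

**Lemma 2.4.** *Let $M$ be a holomorphic $2\times2$ matrix function on the ball $U(0,R)$ of a finite-dimensional complex normed space. Suppose that $M(0)=I$ and that $M(x)-3M(z)$ is always invertible. Then there is a norm $\|\cdot\|_*$ on $\mathbb C^2$ whose operator norm satisfies*

$$\|M(x)-I\|_*\le180\|x\|/R\qquad(\|x\|\le R/1000). \tag{2.11}$$

*Proof.* Let $R=1$, $\delta=10^{-3}$ and $J=\log\det M$, with $J(0)=0$. For $\|x\|\le\delta$ and a unit vector $e$, put $B(t)=M(x+0.999te)$, $|t|<1$. The determinant of $C(t,s)$ is a sum of six products, so Lemma 2.2 applies.

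Let $p_k=\operatorname{tr}\Gamma(0)^k$. By (2.8), (2.9), and Cauchy's estimate for $\psi(t,-t)$ on $|t|=1/2$,

$$3|p_2|\le1024,\qquad 3|p_3|\le8192/9.$$

For $2\times2$ matrices, $p_1^3=3p_1p_2-2p_3$. Hence $|p_1|^3\le1024|p_1|+607$, and so $|p_1|<33$.

Now let $x\ne z$ lie in $\bar U(0,\delta)$, and take $e$ in the direction of $z-x$. Put

$$\sigma=\|z-x\|/0.999,\qquad w=\tfrac12(J(z)-J(x)),\qquad\Phi=\Phi(\sigma).$$

The bound on $p_1$ holds at every point of the segment from $x$ to $z$. Together with (2.8) and (2.10), it gives

$$|w|\le16.5\sigma<0.0331,\qquad|\Phi|\le129\sigma^2.$$

Write $M=e^{J/2}S$, so that $\det S=1$, and put $k(x,z)=\frac12\operatorname{tr}(S(x)^{-1}S(z))$. Since $\det(aS(x)+bS(z))=a^2+2abk+b^2$, identity (2.10) becomes

$$6(k-1)=(9e^w+e^{-w}-4e^{2w}-6)-4e^{2w}(e^\Phi-1).$$

By its Taylor series, the first term has modulus at most $3|w|^2+\frac{16}3|w|^3e^{2|w|}\le3.2|w|^2$. The second has modulus at most $560\sigma^2$. Therefore

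$$|k(x,z)-1|\le240\|x-z\|^2. \tag{2.12}$$

Decompose $S(x)=k(0,x)I+P(x)$, where $\operatorname{tr}P(x)=0$. Then $S(x)^{-1}=k(0,x)I-P(x)$, and (2.12) gives

$$\big|\tfrac12\operatorname{tr}P(x)P(z)\big|=|k(0,x)k(0,z)-k(x,z)|\le1441\delta^2<(38\delta)^2.$$

Lemma 2.3 provides a norm with $\|P(x)\|_*\le0.152$ on $\bar U(0,\delta)$. On this ball,

$$\|M(x)-I\|_*\le e^{0.017}(1+0.00024+0.152)-1<0.18.$$

The Schwarz lemma now gives (2.11). □

**Theorem 2.5.** *Let $X$ and $Y$ have complex dimension two. Let $F$ be holomorphic on $D=U(x^*,R)$, with $F(x^*)=0$, and suppose that (1.3) holds. Put $\rho=R/1000$. There is a norm $\|\cdot\|_*$ on $X$, depending on $F$, such that*

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|_*\le180\|x-x^*\|/R\qquad(x\in U(x^*,\rho)). \tag{2.13}$$

*The map $F$ is injective on $U(x^*,\rho)$. Every run of method (1.2) lying in this ball converges to $x^*$, with*

$$\|x_{n+1}-x^*\|_*\le\tfrac13\|x_n-x^*\|_*.$$

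*Proof.* Normalize $x^*=0$ and $F'(0)=I$. Lemma 2.4 gives (2.13). The mean of $F'$ over any segment in $U(0,\rho)$ is within $0.18$ of $I$. It is therefore invertible, which proves injectivity.

For $w\in U(0,\rho)$, (2.13) gives $\|F(w)-w\|_*\le0.09\|w\|_*$. Along a run lying in this ball, $\|A-I\|_*\le0.36$. Consequently,

$$\|r\|_*\le\frac{0.27}{0.82}\|x\|_*\le\tfrac13\|x\|_*,\qquad \|T(w)\|_*\le\frac{0.45}{0.64}\|w\|_*\le0.71\|w\|_*.$$

By (2.2), $\|x_+\|_*\le0.71^2\cdot\frac12(\frac13+0.71)\|x\|_*\le\frac13\|x\|_*$. □

We can now answer the local question in every Banach space.

**Theorem 2.6.** *Let $X\ne\{0\}$ be a real or complex Banach space. Let $\mathcal F$ be the class of continuously differentiable maps $F:U(0,1)\to X$ that satisfy $F(0)=0$ and (1.3).*

*(a) There is $\rho\in(0,1]$ such that no $F\in\mathcal F$ has a second zero in $U(0,\rho)$ if and only if $X$ is real of dimension one or complex of dimension at most two.*

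*(b) There is $\rho\in(0,1]$ such that, for all $F\in\mathcal F$, every run lying in $U(0,\rho)$ converges to $0$ if and only if $X$ is complex of dimension at most two.*

*(c) There is $\rho\in(0,1]$ such that, for all $F\in\mathcal F$, every $x_0\in U(0,\rho)$ starts a run that lies in $U(0,1)$ and converges to $0$ if and only if $X$ is complex of dimension one.*

*Proof.* On the real line, (1.3) makes $F$ strictly monotone. The other positive assertions follow from Theorems 2.1 and 2.5.

Example 4.2 excludes $\mathbb R$ from (b) and (c), and Example 4.3 excludes $\mathbb C^2$ from (c).

Every remaining space is a topological direct sum $X_0\oplus X_1$, with $X_0\cong\mathbb R^2$ or $X_0\cong\mathbb C^3$. The unit ball of $X$ projects to a bounded subset of $X_0$. After rescaling, Examples 4.4 and 4.5 give maps that satisfy (1.3) on this subset and have a second zero arbitrarily close to $0$. Take their direct sum with the identity of $X_1$. A second zero is a fixed point of (1.2), so all three properties fail. □

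**Remark 2.7.**

(a) Estimates (2.3) and (2.13) give center conditions of the kind assumed in [3, (2.7)]. In one or two complex unknowns, such a condition thus follows from the invertibility it is used to prove. In two unknowns a change of norm is needed, by Example 4.3.

(b) Formula (2.9) explains the role of the dimension. The determinant in (1.3) controls $\operatorname{tr}\Gamma^2$ and $\operatorname{tr}\Gamma^3$. These two numbers bound two eigenvalues, but not three.

(c) The fractions $1/2$ and $1/1000$ are not claimed to be optimal.

## 3. Global convergence

We use Borel's theorem [5] in the following form: zero-free entire functions of one variable, no two of which are proportional, are linearly independent. Step 3 below uses standard calculations for nullity foliations, as in [1]; we give them in full.

**Theorem 3.1.** *Let $d\le3$ and let $F:\mathbb C^d\to\mathbb C^d$ be entire. The following are equivalent.*

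*(i) Condition (1.3) holds on $\mathbb C^d$.*

*(ii) After invertible linear changes of coordinates in the source and the target,*

$$F_i(\xi)=\xi_i+h_i(\xi_1,\dots,\xi_{i-1})\qquad(i=1,\dots,d),$$

*with entire functions $h_i$.*

*(iii) For every $b\in\mathbb C^d$, the equation $F(x)=b$ has exactly one solution, and method (1.2) is well defined and reaches it in one iteration from every initial point.*

*Proof.* The implication (iii)⇒(i) was explained after (1.3).

Assume (ii). Then $F$ is bijective, and $F'(x)$ and $A$ are unit lower triangular. Suppose that $w$ agrees with the solution in its first $i-1$ coordinates. For any unit lower triangular $L$, the point $w-L^{-1}(F(w)-b)$ then agrees with it in the first $i$ coordinates. By (2.2), $u$ has one correct coordinate, $v$ has two, and $x_+$ has three, as far as these exist. This proves (iii).

Assume now (i), and normalize $F'(0)=I$.

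*Step 1. Blocks of size at most two.* Let $M$ be an entire $2\times2$ matrix function on $\mathbb C^d$ with $M(0)=I$ and $M(x)-3M(z)$ always invertible. Letting $R\to\infty$ in Lemma 2.4 shows that every linear combination of the matrices $M(x)-I$ has spectral radius zero. Their span therefore consists of nilpotent matrices and has dimension at most one. So $M$ is unit triangular in a fixed basis. A scalar function $m$ with the same properties equals $1$, as we see from $\operatorname{diag}(m,1)$.

This proves (ii) for $d\le2$. For $d=3$, it suffices to find a line or a plane invariant under all $F'(x)$, and then apply these facts to the two diagonal blocks.

*Step 2. Every function $\ell\circ F$, with $\ell$ a linear form, has singular Hessian.* Let $B(t)$ be the restriction of $F'$ to a complex line. The zero-free entire functions $\det C(\cdot,s)$ lie in the finite-dimensional space spanned by $1$ and the minors of $B$. By Borel's theorem they fall into finitely many proportionality classes.

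For fixed $t$, the continuous function $s\mapsto\partial_t\varphi(t,s)$ thus takes finitely many values. Hence $\psi=0$, and (2.10) gives

$$\det\big(\tfrac12(3B_2-B_1)\big)^2\det B_1=(\det B_2)^3 \tag{3.1}$$

for all values $B_1,B_2$ of $F'$. This polynomial identity extends to the Zariski closure $\mathcal K$ of $F'(\mathbb C^3)$ in $GL_3(\mathbb C)$. In particular, $B_1-3B_2$ is invertible for all $B_1,B_2\in\mathcal K$.

Suppose that the Hessian of $\ell\circ F$ is nonsingular somewhere. The set $\{\ell B:B\in\mathcal K\}$ then has an interior point, and it is constructible by Chevalley's theorem. So it contains a nonempty Zariski open set $O$. Since $O\cap3O\ne\emptyset$, we get $\ell B_1=3\ell B_2$ for some $B_1,B_2\in\mathcal K$, a contradiction.

*Step 3. Either $F'(x)v=v$ for a fixed $v\ne0$ and all $x$, or some open set is holomorphically foliated by pieces of planes on which $F$ is affine.*

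Let $\mathcal N(x)=\{v:F''(x)(v,\cdot)=0\}$. We work on a small ball where $\dim\mathcal N$ is constant, and shrink it as needed. Let $u,v$ be holomorphic sections of $\mathcal N$ and let $w$ be a constant vector. Differentiating $F''(u,v)=0$ along $w$ gives $F'''(u,v,w)=0$. Differentiating $F''(v,w)=0$ along $u$ then gives

$$\partial_uv\in\mathcal N. \tag{3.2}$$

If $\dim\mathcal N=3$, then $F$ is affine. If $\dim\mathcal N=2$, then (3.2) shows that $\mathcal N$ is integrable with planar leaves, and $F$ is affine on them.

Suppose that $\dim\mathcal N=1$. Choose coordinates and a section $v$ whose third coordinate is $1$. If $v$ is constant, the first alternative holds. Otherwise, (3.2) gives $dv(v)=0$. So $F'$ is constant along the line through $x$ with direction $v(x)$:

$$F'(x+sv(x))=F'(x)\qquad(s\in\mathbb C).$$

Differentiate in a direction $w\ne0$ of the plane $E=\{w_3=0\}$. This gives

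$$F''(x+sv)(w+s\,dv(w),\cdot)=F''(x)(w,\cdot)\ne0.$$

Thus $I+s\,dv$ is injective on $E$ for every $s$. Since $dv$ maps into $E$ and annihilates $v$, it follows that $(dv)^2=0$.

We may assume that $dv$ has rank one, and write $v=V(\tau(x))$ with a submersion $\tau$ and $V'\ne0$. The tangent plane of a level surface of $\tau$ is $\ker dv=\operatorname{span}(V,V')$. It is constant along the surface, which is therefore planar. Moreover, $d(F'v)=F'\,dv$, so $F'V=W(\tau)$ and $F'V'=W'(\tau)$ for some function $W$. Hence $F$ is affine on each level surface.

Finally, suppose that $\mathcal N=0$. At each point the matrices $\ell F''(x)$ form a linear space of singular symmetric matrices $(q_{ij})$ without a common kernel. It contains a matrix $Q_0$ of rank two, since otherwise its members would all be proportional. Choose coordinates in which $Q_0$ represents $2\xi_1\xi_2$.

The identity $\det(sQ_0+Q)=0$ gives $q_{33}=0$ and $q_{13}q_{23}=0$ on the whole space. We may assume that $q_{23}\equiv0$. Then $\det Q=-q_{13}^2q_{22}$, and $q_{13}\not\equiv0$, so $q_{22}\equiv0$. Thus $F''(x)$ vanishes on $P\times P$ for some plane $P=\ker m$.

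The form $m$ can be chosen holomorphic in $x$. Indeed, a rank two form $\ell F''(x)$ factors locally into two holomorphic linear forms, and $P$ is the kernel of one of them. A ball is not the union of two proper analytic subsets, so one factor serves throughout.

For $u\in P$ we have $F''(u,w)=m(w)c(u)$, where $c$ is injective because $\mathcal N=0$. For sections $u,w$ of $P$, put $\beta(w,u)=m(\partial_wu)=-(\partial_wm)(u)$. Differentiate $F''(u,u)=0$ along $w$ and $F''(u,w)=0$ along $u$. Comparing the results gives

$$2\beta(w,u)c(u)=\beta(u,u)c(w)+\beta(u,w)c(u).$$

For independent $u,w$, this gives $\beta(u,u)=0$ and $2\beta(w,u)=\beta(u,w)$. Interchanging $u$ and $w$ shows that $\beta=0$. So $P$ is integrable with planar leaves, and $F$ is affine on them.

*Step 4. The invariant plane.* The first alternative of Step 3 gives an invariant line. In the second, write the planes as

$$\Pi_\tau=\{p(\tau)+Q(\tau)y:y\in\mathbb C^2\}.$$

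Choose a linear form $m(\tau)$ with $mQ=0$ and $mp'\ne0$. By the identity theorem, $F(p+Qy)=\tilde p(\tau)+\tilde Q(\tau)y$ for all $y\in\mathbb C^2$. At $x=p+Qy$, differentiation gives

$$F'(x)Q=\tilde Q,\qquad F'(x)(p'+Q'y)=\tilde p'+\tilde Q'y. \tag{3.3}$$

Fix $\tau$. By the first identity, $F'(x)-F'(p)=e(y)m$, where $e$ is an entire vector function with $e(0)=0$. By the second, $e(y)(mp'+mQ'y)$ is affine in $y$. If $mQ'\ne0$, this affine function vanishes on the zero line of the scalar factor, so it is a constant multiple of that factor. Then $e=0$, and $F'$ is constant on $\Pi_\tau$.

Suppose that $mQ'\ne0$ at some $\tau_0$. All other nearby planes are then not parallel to $\Pi_{\tau_0}$, and so they meet it. Therefore $F'$ is constant on an open set, and $F$ is affine.

Otherwise the planes are parallel, and we may take $Q$ constant. By (3.3), the function $\det[\tilde p'+\tilde Q'y,\tilde Q]$ has no zeros. It is affine in $y$, hence constant. Thus $\tilde Q'$ maps into the range of $\tilde Q$, and this range does not depend on $\tau$. By the identity theorem, all $F'(x)$ map the range of $Q$ onto one fixed plane. Since $F'(0)=I$, the range of $Q$ is invariant. Step 1 completes the proof. □

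**Remark 3.2.** Example 4.6 shows that neither (ii) nor (iii) follows from (i) when $d=4$. We do not know whether (1.3) on the whole space forces injectivity in $\mathbb C^d$ for $d\ge4$, or in $\mathbb R^d$ for $d\ge2$.

## 4. Numerical examples

In these examples $\lambda$ is a large positive parameter, and $\xi_i$ are coordinates.

**Example 4.1.** For $F(x)=e^x-1$, condition (1.3) holds on $U(0,R)\subset\mathbb C$ exactly when $2R\le\ln3$. Theorem 2.1 gives the convergence radius $(\ln3)/4=0.2746\ldots$, and no Lipschitz constant has to be computed.

Next, define $F$ on the unit disc by

$$F(0)=0,\qquad F'(x)=\Big(\frac{1+x}{1-x}\Big)^{i\gamma}.$$

Then $3^{-1/2}<|F'|<3^{1/2}$, so (1.3) holds. Since $F''(0)/F'(0)=2i\gamma$, the constant in (2.3) is attained.

**Example 4.2.** Let $X=\mathbb R$ and

$$f(x)=2x+\frac4{15\pi}\sin3\pi x-\frac1{30\pi}\sin6\pi x.$$

Then $f'(x)=\frac{13}5-\frac25(1-\cos3\pi x)^2\in[1,\frac{13}5]$, so (1.3) holds on $\mathbb R$. The function is odd, with $f(1)=2$ and $f'(1)=f'(-1/3)=1$. From $x_0=1$ we obtain

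$$r_0=-1,\quad y_0=0,\quad z_0=-\tfrac13,\quad u_0=-1,\quad v_0=1,\quad x_1=-1.$$

For $F(x)=f(\lambda x)$, the method therefore has the cycle $\pm1/\lambda$, and its run lies in $[-1/\lambda,1/\lambda]$.

**Example 4.3.** Let $X=\mathbb C^2$ and $F(\xi)=(\xi_1,\xi_2+\lambda\xi_1^2)$. Condition (1.3) holds. For $x_0=(\varepsilon,0)$, we find $z_0=(\varepsilon/3,2\lambda\varepsilon^2/3)$. However small $\varepsilon\ne0$ is, this point is outside the unit ball for large $\lambda$.

**Example 4.4.** Let $X=\mathbb R^2$, and write values as complex numbers. For $|s|<1$, define

$$F(t,s)=(1+s/4)e^{i\lambda t}-1.$$

The columns of $F'(t,s)-3F'(t',s')$ are $i\lambda(\zeta+\eta)$ and $\zeta/4$, where

$$\zeta=e^{i\lambda t}-3e^{i\lambda t'},\qquad\eta=\tfrac14\big(se^{i\lambda t}-3s'e^{i\lambda t'}\big).$$

They are independent over $\mathbb R$, because $|\eta|<2\le|\zeta|$. So (1.3) holds, and $F$ vanishes at $(0,0)$ and at $(2\pi/\lambda,0)$.

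**Example 4.5.** Let $X=\mathbb C^3$ and

$$H(t)=\begin{pmatrix}1&t&t^2\\ t&t^2&t^3+10\\ t^2&t^3-10&t^4\end{pmatrix}.$$

This is the sum of a symmetric matrix of rank one and a constant skew matrix $S$. For every symmetric $\Sigma$, we have $\det(\Sigma+cS)=\det\Sigma+100c^2\Sigma_{11}$. Hence

$$\det(H(t)-3H(s))=-800\qquad(t,s\in\mathbb C). \tag{4.1}$$

Put $a=i\sqrt{15}$. The mean of $H$ over the segment $[-a,a]$ is

$$\begin{pmatrix}1&0&-5\\0&-5&10\\-5&-10&45\end{pmatrix},$$

which annihilates $w=(5,2,1)^T$. Define

$$F(\xi)=\int_a^{t}H(\tau)w\,d\tau+\varepsilon H(t)(0,\xi_2,\xi_3)^T,\qquad t=a+\lambda\xi_1.$$

This polynomial map vanishes at $0$ and at $(-2a/\lambda,0,0)$. For fixed $\lambda$, uniformly on bounded sets,

$$F'(\xi)=\big(H(t)[w,e_2,e_3]+O(\varepsilon)\big)\operatorname{diag}(\lambda,\varepsilon,\varepsilon).$$

By (4.1), $\det(F'(x)-3F'(z))=\lambda\varepsilon^2(-4000+O(\varepsilon))$. So (1.3) holds on any prescribed ball when $\varepsilon\ne0$ is small enough.

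**Example 4.6.** Let $X=\mathbb C^4$. By (4.1), the map $F(t,y)=(t,H(t)y)$, $y\in\mathbb C^3$, satisfies (1.3) everywhere. The mean of $F'$ over $[-a,a]\times\{0\}$ is singular. Therefore no linear changes of coordinates make $F'$ unit triangular.

The triangular map

$$F(\xi)=(\xi_1,\ \xi_2+\xi_1^4,\ \xi_3+\xi_2^2,\ \xi_4+\xi_3^2)$$

also satisfies (1.3), with $x^*=0$. From $x_0=(1,0,0,0)$ we obtain

$$u_0=\big(0,\tfrac19,\tfrac{25}3,0\big),\qquad v_0=\big(0,0,\tfrac{53}{81},-\tfrac{625}9\big),\qquad x_1=\big(0,0,0,-(\tfrac{53}{81})^2\big)\ne x^*.$$
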